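# Non-asymptotic bounds on peak detection power using Gaussian random field theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Cheng and Schwartzman (2023) showed that the power of peak detection is approximated by $\mathbb E[M_u]$, the expected number of local maxima above the threshold $u$, in three separate limits. They also conjectured that an adjusted version of $\mathbb E[M_u]$ is a lower bound for power. We replace the three limits by one bound on the relative error, which holds for non-stationary noise and is uniform in the domain size, the threshold and the sharpness of the signal.

For a paraboloidal mean and a class of isotropic noise fields that includes the Gaussian and smooth Matérn covariances, we prove that power lies between $\mathbb E[M_u]/m$ and $\mathbb E[M_u]$, where $m$ is the expected number of local maxima in the whole space. This holds for every dimension, threshold, curvature and star-shaped domain, and the constant is optimal. On the whole space it is the conjectured inequality. For general unimodal means we show that the conjecture is false in every dimension $N\ge2$.

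**Key words:** Power, local maxima, Kac–Rice formula, GOI matrices, correlation inequalities.

## 1 Introduction

A common test in image analysis declares a signal present in a region $D\subset\mathbb R^N$ when a standardized field has a peak (local maximum) there above a threshold $u$. If $M_u$ counts these peaks, the power of the test is $\mathbb P[M_u\ge1]$. This probability is hard to compute, whereas its upper bound $\mathbb E[M_u]$ is given by the Kac–Rice formula. To choose a sample size safely, however, one needs a lower bound that is valid at the parameter values of the study.

Zhao, Cheng and Schwartzman (2023), hereafter ZCS, justified the use of $\mathbb E[M_u]$ in three scenarios. The relative error is $o(1)$ as the domain shrinks (their Theorem 1), and $O(e^{-cu^2})$ as $u\to\infty$ (Theorem 2). The absolute error is $o(1)$ as the curvature $a$ of the signal grows (Theorem 3). In each case the other parameters are fixed. Their proofs build on Piterbarg (1996) and Cheng and Schwartzman (2015, 2017). ZCS also introduced

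$$\mathbb E[M_u]_{\rm adj}=\frac{\mathbb E[M_u]}{\max(1,\mathbb E[M_{-\infty}])}$$

and conjectured that it bounds power from below provided the domain contains a local maximum.

Later work has evaluated $\mathbb E[M_u]$ for wider classes of fields (Cheng, 2025; Cheng, Yu and Cao, 2026). Green and Taylor (2025) expanded the peak intensity to second order near a signal peak of growing curvature. For centered fields, Cheng, He and Shi (2026) showed that the cluster around a high peak contains a second peak with probability $O(e^{-cu^2})$. To our knowledge, neither a jointly uniform error bound nor an answer to the conjecture has been given.

We prove three results. First, under the smoothness and non-degeneracy assumptions of ZCS, one inequality covers their three scenarios and all combinations of them (Theorem 1). For $C^3$ signal and noise, with signal height $\theta_0$, it reads

$$0\le 1-\frac{\mathbb P[M_u\ge1]}{\mathbb E[M_u]}\le C\,(\operatorname{diam}D)^2\,e^{-ca^2-c(u-\theta_0)_+^2}.$$

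Second, for a paraboloidal mean and isotropic noise satisfying one inequality on its covariance, we find the optimal constant and prove the conjecture (Theorem 2). This includes the main simulation model of ZCS. It also gives the worst error over all thresholds for a sharp signal, up to a factor $1+o(1)$ (Proposition 2). Third, an arbitrarily $C^1$-small perturbation of the paraboloid can bring $\mathbb E[M_u]_{\rm adj}$ close to 1 while power is close to 0 (Theorem 3).

In place of the second factorial moment of $M_u$, we count the peaks that are global maxima. This device comes from Taylor, Takemura and Adler (2005) and Azaïs and Wschebor (2008). The main new ingredient is a monotonicity property: in the isotropic model, a peak is more likely to be the global maximum when the noise there is higher and when it is closer to the center of the signal.

Section 2 treats general noise. Section 3 derives the explicit bounds under isotropy, Section 4 gives the counterexample, and Section 5 discusses applications and limitations.

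## 2 Power approximation

### 2.1 Setup

Let $X=Z+\theta$ on an open subset of $\mathbb R^N$, where $Z$ is a centered unit-variance Gaussian field and $\theta$ is a $C^2$ function. The following are the assumptions of ZCS, and they are in force throughout.

**Assumption 1.** $Z$ has $C^2$ paths. On each compact set there are $C$ and $\eta\in(0,1]$ such that $\mathbb E(Z_{ij}(s)-Z_{ij}(t))^2\le C\|s-t\|^{2\eta}$ for all second partial derivatives $Z_{ij}$.

**Assumption 2.** For $s\ne t$, the vector $(Z(s),\nabla Z(s),Z_{ij}(s),Z(t),\nabla Z(t),Z_{ij}(t),\ i\le j)$ is non-degenerate.

A *peak* is a point $s$ with $\nabla X(s)=0$ and $\nabla^2X(s)\prec0$. A *domain* $D$ is a Borel set of positive volume $|D|$. For $u\in[-\infty,\infty)$, $M_u$ is the number of peaks $s\in D$ with $X(s)>u$. We write $\phi,\Phi$ for the standard Gaussian density and distribution function. For a symmetric matrix $A$, put

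$$\Delta(A)=\det(A)\,\mathbf 1\{A\succ0\}.$$

This function is log-concave, and it equals the product of the positive parts of the eigenvalues.

Since the variance is constant, $Z(s)$ is independent of $\nabla Z(s)$. The weighted Kac–Rice formula therefore states that, for measurable $g\ge0$,

$$\mathbb E\sum_{\text{peaks }s\in D}g(s,X)=\int_D p_{\nabla X(s)}(0)\int_{\mathbb R}\phi(z)\,\mathbb E_{s,z}\big[\Delta(-\nabla^2X(s))\,g(s,X)\big]\,dz\,ds,\tag{1}$$

where $\mathbb E_{s,z}$ denotes expectation given $Z(s)=z$ and $\nabla X(s)=0$. The corresponding identity for critical points with bounded continuous weights is Theorem 6.4 of Azaïs and Wschebor (2009). Both sides of it are integrals against measures, so it extends to measurable weights, which gives (1).

That theorem requires that $X$ almost surely have no degenerate critical point. To check this near a point $s_1$, write by regression $\nabla X(s)=A(s)(\nabla Z(s_1)-\Psi(s))$, where $A(s)$ is deterministic and invertible and $\Psi$ is a $C^1$ field independent of $\nabla Z(s_1)$. A degenerate critical point makes $\nabla Z(s_1)$ a critical value of $\Psi$. By Sard's theorem this has probability zero.

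### 2.2 Dominant peaks

Fix a set $S\supset D$. Call a peak $s$ *dominant* if $X(s)\ge X(t)$ for all $t\in S$, and let $M_u^*$ count the dominant peaks in $D$ above $u$.

On $\{s\neq t\}\subset\mathbb R^{2N}$, the field $(X(s)-X(t),\nabla X(s),\nabla X(t))$ is $C^1$ and has a locally bounded density in $\mathbb R^{2N+1}$. By Bulinskaya's lemma it almost surely has no zero (Azaïs and Wschebor, 2009, Proposition 6.11). Distinct peaks thus have distinct heights, so $M_u^*\le1$ and

$$\mathbb E[M_u^*]\le\mathbb P[M_u\ge1]\le\mathbb E[M_u].\tag{2}$$

We take $S=D$ in this section and $S=\mathbb R^N$ in the next.

### 2.3 Small domain, large threshold and sharp signal

Let $K$ be a compact convex subset of the parameter set, let $s_0\in K$, and let

$$\theta=\theta_0+h_0+ah,\qquad\theta_0\in\mathbb R,\quad a\ge0.$$

Here $h_0$ is any $C^2$ function. The $C^2$ function $h$ is unimodal: $h(s_0)=0$, $\nabla h(s_0)=0$, $\nabla^2h(s_0)\prec0$, and $h<0$, $\nabla h\ne0$ on $K\setminus\{s_0\}$. Define

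$$\omega(\epsilon)=\epsilon^\eta+\sup_{s,t\in K,\ \|s-t\|\le\epsilon}\Big(\|\nabla^2h_0(s)-\nabla^2h_0(t)\|+\|\nabla^2h(s)-\nabla^2h(t)\|\Big).$$

Then $\omega(\epsilon)\to0$ as $\epsilon\to0$. If $Z,h_0,h$ are $C^3$, we may take $\eta=1$, and $\omega(\epsilon)=O(\epsilon)$.

**Theorem 1.** *There are $C,c>0$, depending only on $K,h_0,h$ and the law of $Z$, such that*

$$0\le1-\frac{\mathbb P[M_u\ge1]}{\mathbb E[M_u]}\le C\,\omega(\operatorname{diam}D)^2\exp\{-ca^2-c(u-\theta_0)_+^2\}\tag{3}$$

*for all $a\ge0$, $\theta_0\in\mathbb R$, $u\in[-\infty,\infty)$ and all domains $D\subset K$ that are star-shaped about $s_0$. For $a=0$ it holds for every domain $D\subset K$.*

*Proof.* We may assume $\theta_0=0$. Put $\epsilon=\operatorname{diam}D$, $\omega=\omega(\epsilon)$ and $w=u_+$. Fix $s\in D$ and $z\in\mathbb R$, and put $L=1+a+|z|$. Constants may change from line to line, but never depend on $a,u,D,s,z$.

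*Step 1: the conditional field.* For a $C^2$ function $f$, let

$$\|f\|_*=\|f\|_{C^2(K)}+\omega^{-1}\sup_{t\in K,\ \|t-s\|\le\epsilon}\|\nabla^2f(t)-\nabla^2f(s)\|.$$

For $f=Z$, Assumption 1 and Dudley's entropy bound show that the supremum has mean at most $C\epsilon^\eta$. Hence $\mathbb E\|Z\|_*\le C$, and Gaussian concentration gives $\mathbb E\exp(c\|Z\|_*^2)\le C$; see Adler and Taylor (2007, Chapters 1 and 2). Also $\|\mathbb E[\xi Z(\cdot)]\|_*\le C(\mathbb E\xi^2)^{1/2}$ for any random variable $\xi$, which bounds all the regression coefficients below.

Let $r(s,t)$ be the covariance of $Z$, let $\Lambda(s)=\operatorname{Cov}(\nabla Z(s))$, and write

$$f^s(t)=f(t)-\nabla_sr(s,t)^\top\Lambda(s)^{-1}\nabla f(s).$$

Let $W$ be the residual of $Z$ after regression on $(Z(s),\nabla Z(s))$. The conditional field in (1) can be represented as

$$X=z\,r(s,\cdot)+ah^s+F,\qquad F=h_0^s+W.\tag{4}$$

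Each of the three terms has zero gradient at $s$.

Let $H=\nabla^2W(s)$. By Assumption 2 and compactness, its covariance on symmetric matrices is uniformly non-degenerate. Let $V$ be the residual of $W$ after regression on $H$, and put $T=1+\|H\|+\|V\|_*$. Then $V$ is independent of $H$, and

$$\|V\|_*\le C\|Z\|_*,\qquad\|F\|_*\le CT,\qquad\|X\|_*\le CLT.$$

The matrix $Y=-\nabla^2X(s)$ equals $Y_0-H$ with $Y_0$ deterministic. For a small constant $c_0>0$ and all $y>0$,

$$\mathbb E\big[e^{c_0T^2}\mathbf 1\{0<\lambda_{\min}(Y)\le yT\}\big]\le Cy.\tag{5}$$

To see this, fix $V$ and consider the shell $n-1\le\|H\|<n$. There $T\le T_n:=1+n+\|V\|_*$, and the density of $H$ is at most $Ce^{-cn^2}$. The set $\{H:0<\lambda_{\min}(Y_0-H)\le yT_n\}$ meets every line parallel to the identity $I$ in an interval of length at most $CyT_n$. Its part in the shell therefore has volume at most $CyT_nn^{N^2}$. Summing over $n$ and averaging over $V$ proves (5).

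*Step 2: a non-dominant peak has a small eigenvalue.* Suppose $Y\succ0$ and $X(t)>X(s)$ for some $t\in D$. By Taylor's formula, $\nabla^2X$ has a positive eigenvalue somewhere on the segment $[s,t]$. Thus $\lambda_{\min}(Y)\le\omega\|X\|_*\le C\omega LT$, and so $\Delta(Y)\le C\omega(LT)^N$. By (5),

$$J(s,z):=\mathbb E_{s,z}[\Delta(Y)\mathbf 1\{s\text{ is not dominant}\}]\le C\omega^2L^{N+1}.\tag{6}$$

If non-dominance forces $T\ge cL$, the exponential weight in (5) improves (6) by a factor $e^{-c'L^2}$.

*Step 3: the intensity of non-dominant peaks.* There are $0<c_1\le C_1$ and $0<\delta\le c_1/(2C_1)$ such that, for all $s,t\in K$,

$$\begin{gathered}c_1\|t-s\|^2\le1-r(s,t)\le C_1\|t-s\|^2,\qquad|h^s(s)-h^s(t)|\le C_1\|t-s\|^2,\\ h^s(s)-h^s(t)\ge c_1\|t-s\|^2\quad\text{if }\|s-s_0\|\le\delta.\end{gathered}\tag{7}$$

The upper bounds are Taylor's formula. For the lower bounds, note that $h^s\to h$ in $C^2(K)$ as $s\to s_0$. For $t$ near $s$ they follow from $\Lambda\succ0$ and $\nabla^2h(s_0)\prec0$. For other $t$ they follow by compactness, since $r<1$ off the diagonal and $h<0$ away from $s_0$.

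Since $|F(t)-F(s)|\le CT\|t-s\|^2$, equations (4) and (7) show that non-dominance forces $T\ge cL$ in two cases:

- $\|s-s_0\|\le\delta$ and $z\ge-\delta a$;
- $z\ge a/\delta$.

Two cases remain. If $z<-\delta a$, then $\phi(z)\le Ce^{-cL^2}$. If $\|s-s_0\|>\delta$ and $-\delta a\le z<a/\delta$, then $\|\nabla\theta(s)\|\ge ca-C$, so $p_{\nabla X(s)}(0)\le Ce^{-cL^2}$. In all four cases, Step 2 gives

$$p_{\nabla X(s)}(0)\,\phi(z)\,J(s,z)\le C\omega^2\exp\{-z_+^2/2-cL^2\}.$$

As $\theta\le C$ on $K$, a peak above $u$ has $z>u-C$. Hence (1) yields

$$\mathbb E[M_u-M_u^*]\le C\omega^2|D|\exp\{-w^2/2+Cw-c(a^2+w^2)\}.\tag{8}$$

*Step 4: a lower bound for $\mathbb E[M_u]$.* Let $D'$ be $D$ contracted about $s_0$ by the factor $\delta/[(1+a)(1+\operatorname{diam}K)]$. Then $D'\subset D$. On $D'$ we have $\|s-s_0\|\le\delta$, $\|\nabla\theta\|\le C$ and $\theta\ge-C$. By (4) and (7), $Y\succeq(2c_1z-CT)I$ there for $z\ge0$. Therefore $\mathbb E_{s,z}\Delta(Y)\ge1/2$ for $z\ge C$, and (1) gives

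$$\mathbb E[M_u]\ge c|D'|\,(1-\Phi(w+C))\ge c|D|(1+a)^{-N}e^{-w^2/2-Cw}.\tag{9}$$

If $a=0$, this argument works with $D'=D$ for any domain. Dividing (8) by (9), decreasing $c$, and using (2) proves (3). ∎

With $a=0$, inequality (3) gives the small domain and large threshold theorems of ZCS, the first with a rate. With $h_0=0$, it replaces the absolute error $o(1)$ at fixed $u$ in their sharp signal theorem by a relative error $O(e^{-ca^2})$, uniformly in $u$.

The adjusted approximation is covered as well. Taking $u=-\infty$ in (3) shows that $1/\max(1,\mathbb E[M_{-\infty}])\ge1-C\omega(\operatorname{diam}D)^2e^{-ca^2}$.

## 3 Explicit bounds

The constants in Theorem 1 are not explicit. We now obtain the optimal constant when $Z$ is isotropic on $\mathbb R^N$ and

$$\theta(s)=\theta_0-\frac a2\|s-s_0\|^2,\qquad a>0.\tag{10}$$

We translate so that $s_0=0$.

### 3.1 Isotropic Gaussian fields

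Write $\mathbb E[Z(s)Z(t)]=\rho(\|s-t\|^2)$. Without an argument, $\rho'<0$ and $\rho''>0$ denote derivatives at $0$, and $\kappa=-\rho'/\sqrt{\rho''}$.

A centered Gaussian symmetric matrix $G$ is ${\rm GOI}(c)$ if $\mathbb E[G_{ij}G_{kl}]=\frac12(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})+c\,\delta_{ij}\delta_{kl}$. Its law is invariant under orthogonal conjugation. We use three facts from Cheng and Schwartzman (2018).

- $\nabla Z(s)\sim N(0,-2\rho'I)$ is independent of $(Z(s),\nabla^2Z(s))$, and $\nabla^2Z(s)/\sqrt{8\rho''}$ is ${\rm GOI}(1/2)$.
- $H=\nabla^2Z(s)-2\rho'Z(s)I$ is independent of $Z(s)$, and $H/\sqrt{8\rho''}$ is ${\rm GOI}((1-\kappa^2)/2)$.
- The increasingly ordered eigenvalues of a ${\rm GOI}(c)$ matrix, $c\ge0$, have density

$$\frac{\pi^{N/2}}{\prod_{i=1}^N\Gamma(i/2)}\ \varphi_c(\lambda)\prod_{i<j}(\lambda_j-\lambda_i)_+,\tag{11}$$

where $\varphi_c$ is the $N(0,I+c\mathbf 1\mathbf 1^\top)$ density.

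In this section we add one condition on the covariance.

**Assumption 3.** $0\le\rho''(x)/\rho''\le\rho'(x)/\rho'$ for all $x\ge0$.

It holds whenever $\rho$ is completely monotone, because $-\rho'(\cdot)$ is then decreasing and log-convex. By Schoenberg (1938), this covers every $\rho$ that defines a covariance in all dimensions. Examples are the Gaussian, Cauchy and sufficiently smooth Matérn covariances.

Put $\ell(x)=(1-\rho(x))/(-2\rho')$. Integrating Assumption 3 gives

$$\rho'(x)-\rho'\le2\rho''\ell(x).\tag{12}$$

The function $\rho$ is bounded, convex and nonincreasing, so $\rho'(x)\to0$ as $x\to\infty$. Its limit is nonnegative, as one sees from the variance of an average of $Z$ over many distant points. Letting $x\to\infty$ in (12) therefore gives $\kappa\le1$.

For $t\in\mathbb R^N$ write $x=\|t\|^2$. Gaussian regression gives

$$Z(s+t)=\rho(x)Z(s)+\frac{\rho'(x)}{\rho'}\,t\cdot\nabla Z(s)+W(t),\qquad W(t)=\operatorname{tr}(B(t)H)+V(t).\tag{13}$$

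Here $B(t)$ is a deterministic symmetric matrix, $H=\nabla^2W(0)$, and $Z(s),\nabla Z(s),H,V$ are independent. The law of $W$ is rotation invariant and does not depend on $s$.

**Lemma 1.** *If $0\preceq A\preceq I$, then $\operatorname{tr}(B(t)A)\le\ell(\|t\|^2)$ for all $t$.*

*Proof.* Let $v=4(\rho''-\rho'^2)\ge0$ and $d=2(\rho'(x)-\rho'\rho(x))$. Taking covariances with $H$ in (13) gives

$$8\rho''B+v\,(\operatorname{tr}B)\,I=4\rho''(x)\,tt^\top+d\,I.$$

Put $g=x\rho''(x)/(2\rho'')$. Then, for some $\beta\in\mathbb R$,

$$B=\frac{\rho''(x)}{2\rho''}\,tt^\top+\beta I,\qquad\operatorname{tr}B=\frac{8\rho''g+Nd}{8\rho''+Nv}.$$

Assumption 3 and the convexity of $\rho$ give $0\le g\le x\rho'(x)/(2\rho')\le\ell(x)$. Inequality (12) and the identity $\rho(x)=1+2\rho'\ell(x)$ give $d\le v\ell(x)$. Hence $\operatorname{tr}B\le\ell(x)$.

If $\beta\ge0$, then $B\succeq0$ and $\operatorname{tr}(BA)\le\operatorname{tr}B$. If $\beta<0$, then $\operatorname{tr}(BA)\le g$. Both bounds are at most $\ell(x)$. ∎

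The next lemma compares the Hessians at peaks of two different heights. Its proof couples two Markov chains, in the manner of Holley (1974).

**Lemma 2.** *Let $c\ge0$, and let $\nu_y$ be the ${\rm GOI}(c)$ law reweighted by $\Delta(yI-G)$ and normalized. For $y\in\mathbb R$ and $\delta>0$, there is a coupling of $G_1\sim\nu_y$ and $G_2\sim\nu_{y+\delta}$ such that $0\preceq G_2-G_1\preceq\delta I$.*

*Proof.* Both laws are orthogonally invariant, so we can give $G_1$ and $G_2$ the same Haar-distributed eigenvectors, independent of the eigenvalues. It suffices to couple the ordered eigenvalues so that

$$\lambda_i\le\lambda_i'\le\lambda_i+\delta\quad\text{for all }i.\tag{14}$$

Let $\beta=c/(1+Nc)\in[0,1/N)$. By (11), the eigenvalue law $\mu_y$ under $\nu_y$ has density proportional to

$$\prod_i(y-\lambda_i)_+\,e^{-(1-N\beta)\lambda_i^2/2}\ \prod_{i<j}(\lambda_j-\lambda_i)_+\,e^{-\beta(\lambda_j-\lambda_i)^2/2}.$$

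Given the other coordinates, the density of $\lambda_i$ at $x$ is thus proportional to $\prod_kf_k(x-\xi_k)$. Here $\xi=(0,y,(\lambda_j)_{j\ne i})$, and the $f_k$ are fixed log-concave functions.

A log-concave $f$ satisfies $f(x-e)f(x'-e')\ge f(x'-e)f(x-e')$ for $x\le x'$ and $e\le e'$. So the conditional law increases with $\xi$ in likelihood ratio order, and its quantile function $q_i(\cdot\,;\xi)$ is nondecreasing in $\xi$. Moreover, $q_i(\cdot\,;\xi+\delta\mathbf 1)=q_i(\cdot\,;\xi)+\delta$.

Under (14), the vector $\xi'=(0,y+\delta,(\lambda'_j)_{j\ne i})$ satisfies $\xi\le\xi'\le\xi+\delta\mathbf 1$. Hence replacing $(\lambda_i,\lambda_i')$ by $(q_i(U;\xi),q_i(U;\xi'))$, with a fresh uniform variable $U$, preserves (14).

Start from $\lambda=\lambda'\sim\mu_y$ and apply these updates cyclically in $i$. The law of $\lambda$ remains $\mu_y$. The law of $\lambda'$ initially has a bounded density with respect to $\mu_{y+\delta}$. Each update replaces this density by its conditional expectation given the other coordinates, which is an orthogonal projection in $L^2(\mu_{y+\delta})$.

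Cyclic products of finitely many orthogonal projections converge strongly to the projection on the intersection of their ranges (Halperin, 1962). A function in this intersection is almost everywhere constant on each open box in the connected set $\{\lambda_1<\dots<\lambda_N<y+\delta\}$, and hence is constant. So the law of $\lambda'$ converges to $\mu_{y+\delta}$. Any weak limit point of the joint laws has the required marginals and satisfies the closed condition (14). ∎

### 3.2 The probability that a peak is dominant

From now on, dominance refers to $S=\mathbb R^N$. The suprema of $|Z|$ over unit cubes have a common Gaussian tail bound, so $Z(t)=o(\|t\|)$ at infinity by the Borel–Cantelli lemma. Thus $X$ has a global maximum, and almost surely there is exactly one dominant peak in $\mathbb R^N$.

Condition on $Z(s)=z$ and $\nabla X(s)=0$, that is, $\nabla Z(s)=as$. By (13),

$$R(t):=X(s)-X(s+t)=(1-\rho(x))z+a\Big(1-\frac{\rho'(x)}{\rho'}\Big)s\cdot t+\frac{ax}2-W(t),\tag{15}$$

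and $Y=-\nabla^2X(s)=(a-2\rho'z)I-H$. Define

$$k(z)=\mathbb E[\Delta(Y)],\qquad\psi(z,s)=\frac{\mathbb E[\Delta(Y)\mathbf 1\{R(t)\ge0\text{ for all }t\}]}{k(z)}.$$

Then $\psi(z,s)$ is the probability that a peak at $s$ with noise value $z$ is dominant. Note that $k$ does not depend on $s$.

**Proposition 1.** *The function $\psi$ depends on $s$ only through $\|s\|$. It is nonincreasing in $\|s\|$, nondecreasing in $z$, and tends to 1 as $z\to\infty$.*

*Proof.* The first claim follows from the orthogonal invariance of $W$.

Impose $R(t)\ge0$ only at finitely many points $t_j$, and write $(H,(W(t_j))_j)$ as a linear image of a standard Gaussian vector $\zeta$. Since $Y$ and $R(t_j)$ are affine in $(s,\zeta)$, the function $\Delta(Y)\prod_j\mathbf 1\{R(t_j)\ge0\}$ is log-concave in $(s,\zeta)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so its expectation is log-concave in $s$. Letting the $t_j$ exhaust a countable dense set shows that $\psi(z,\cdot)$ is log-concave. Being even, it is nonincreasing along rays.

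Under the weight $\Delta(Y)/k(z)$, the field $V$ keeps its law and stays independent of $H$. The matrix $H/\sqrt{8\rho''}$ has the law $\nu_y$ of Lemma 2, with $c=(1-\kappa^2)/2\ge0$ and $y=(a-2\rho'z)/\sqrt{8\rho''}$. We can therefore realize the weighted laws at $z$ and $z+\delta$ with the same $V$ and with

$$H_2-H_1=-2\rho'\delta A,\qquad0\preceq A\preceq I.$$

By (13), (15) and Lemma 1,

$$R_2(t)-R_1(t)=-2\rho'\delta\,\big[\ell(x)-\operatorname{tr}(B(t)A)\big]\ge0\quad\text{for all }t.$$

Hence $\psi(z+\delta,s)\ge\psi(z,s)$.

Finally, the sum of the last three terms of (15) is continuous, is $O(x)$ near $t=0$, and is positive for large $\|t\|$. Also $1-\rho(x)$ is at least a positive multiple of $\min(x,1)$. So almost surely $R\ge0$ everywhere once $z$ is large. Since $\Delta(Y)/k(z)\to1$ in $L^1$, we get $\psi(z,s)\to1$. ∎

### 3.3 General bound under isotropy

Let $\gamma$ be the Gaussian measure $N(s_0,-2\rho'a^{-2}I)$. Let $m$ be the expected number of peaks of $X$ in $\mathbb R^N$, and let $\mathcal A_D$ be the event that the highest peak lies in $D$.

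**Theorem 2.** *Let $Z$ be isotropic and satisfy Assumptions 1–3, and let $\theta$ be given by (10). The following hold for all $N\ge1$, $a>0$, $\theta_0$ and $u$.*

*(i) For every domain $D$,*

$$\mathbb P[M_u\ge1\mid\mathcal A_D]\ \ge\ \frac{\mathbb E[M_u]}{\mathbb E[M_{-\infty}]}\ \ge\ \mathbb E[M_u]_{\rm adj}.$$

*(ii) If $D$ is star-shaped about $s_0$, then*

$$\frac{\mathbb E[M_u]}m\le\mathbb P[M_u\ge1]\le\mathbb E[M_u],\qquad\text{and}\qquad\inf_u\frac{\mathbb P[M_u\ge1]}{\mathbb E[M_u]}\le\frac1{m\,\gamma(D)}.\tag{16}$$

*(iii) If $D=\mathbb R^N$, so that $D$ almost surely contains a peak, then*

$$\mathbb E[M_u]_{\rm adj}\le\mathbb P[M_u\ge1]\le\mathbb E[M_u],$$

*and the infimum in (16) equals $1/m$.*

*Proof.* We have $p_{\nabla X(s)}(0)\,ds=a^{-N}\gamma(ds)$. By (1), $m=a^{-N}\int\phi(z)k(z)\,dz$. Let $Q$ be the probability measure under which $z$ and $s$ are independent, $z$ has density proportional to $\phi k$, and $s\sim\gamma$. Formula (1) gives

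$$\begin{aligned}\mathbb E[M_u]&=m\,Q(s\in D,\ z+\theta(s)>u),\\ \mathbb P[\mathcal A_D,\ M_u\ge1]=\mathbb E[M_u^*]&=m\,\mathbb E_Q\big[\psi(z,s)\mathbf 1\{s\in D,\ z+\theta(s)>u\}\big].\end{aligned}\tag{17}$$

In particular $\mathbb E[M_{-\infty}]=m\gamma(D)$, and $\mathbb P[\mathcal A_D]>0$ by Proposition 1.

Under $Q(\cdot\mid s\in D)$, the real variables $z$ and $-\|s\|$ are independent. Both $\psi$ and $\mathbf 1\{z+\theta(s)>u\}$ are nondecreasing in each of them. Bounded nondecreasing functions of independent variables have nonnegative covariance (Harris, 1960). By (17), this says

$$\mathbb P[\mathcal A_D,\ M_u\ge1]\ \ge\ \mathbb P[\mathcal A_D]\,\frac{\mathbb E[M_u]}{\mathbb E[M_{-\infty}]},\tag{18}$$

which proves (i).

If $D$ is star-shaped, the fraction $\sigma(r)$ of the sphere $\{\|s\|=r\}$ that lies in $D$ is nonincreasing in $r$. The same correlation inequality, now under $Q$, gives

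$$\mathbb P[\mathcal A_D]=m\,\mathbb E_Q[\psi\,\sigma(\|s\|)]\ge m\,\mathbb E_Q[\psi]\,\gamma(D)=\gamma(D).$$

The last equality holds because $m\,\mathbb E_Q[\psi]=\mathbb P[\mathcal A_{\mathbb R^N}]=1$. Substituting in (18) gives the lower bound in (16). As $u\to-\infty$, the ratio in (16) tends to $\mathbb P[M_{-\infty}\ge1]/(m\gamma(D))$. This proves (ii).

For $D=\mathbb R^N$ we have $\gamma(D)=1$ and $\mathbb E[M_{-\infty}]=m\ge1$, so (iii) follows from (ii). ∎

### 3.4 Explicit formulas for the constant

For given $N$, the constant $m$ depends on a single parameter:

$$m=b^{-N}\,\mathbb E[\Delta(bI-G)],\qquad b=\frac a{\sqrt{8\rho''}},\quad G\sim{\rm GOI}(1/2).\tag{19}$$

This quantity is known in the study of random landscapes, where Fyodorov and Nadal (2012) analyzed it as $N\to\infty$. Here we need it for fixed $N$.

For $N=1$, (19) gives $m=\Phi(b_1)+\phi(b_1)/b_1$ with $b_1=b\sqrt{2/3}$. For $N=2$, the eigenvalues of $bI-G$ are $\xi\pm\sqrt E$, where $\xi\sim N(b,1)$ and $E$ is an independent standard exponential variable. Thus $b^2m=\mathbb E[(\xi^2-1+e^{-\xi^2})\mathbf 1\{\xi>0\}]$, that is,

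$$m=\Phi(b)+\frac{\phi(b)}b+\frac{e^{-b^2/3}\,\Phi(b/\sqrt3)}{\sqrt3\,b^2}.\tag{20}$$

In every dimension, Theorem 2 determines the worst error for a sharp signal.

**Proposition 2.** *In the setting of Theorem 2, let $D$ be star-shaped about $s_0$ and contain the ball of radius $r_0$ centered there, where $r_0^2>-\rho'/(6\rho'')$. As $a\to\infty$,*

$$\sup_u\Big(1-\frac{\mathbb P[M_u\ge1]}{\mathbb E[M_u]}\Big)\sim m-1\sim\frac{(2/3)^{2N-4}}{\sqrt3\,\Gamma(N/2)}\,b^{N-4}e^{-b^2/3}.$$

*Proof.* For $G\sim{\rm GOI}(1/2)$, the covariance $\mathbb E[G_{ij}G_{kl}]$ is symmetric in its four indices. In the Wick expansion of a principal minor, exchanging the column indices within one pair therefore changes only the sign. So every nonempty principal minor has mean zero, and $\mathbb E\det(bI-G)=b^N$. Subtracting this from (19) gives

$$m-1=b^{-N}\,\mathbb E\Big[(\lambda_N-b)_+\prod_{i<N}(b-\lambda_i)\Big].$$

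Under $\varphi_{1/2}$, the last coordinate is $N(0,3/2)$. Given that it equals $x$, the others have mean $x/3$ and covariance $I+\mathbf 1\mathbf 1^\top/3$. Let $\tilde\lambda_i$ be the eigenvalues of an $(N-1)\times(N-1)$ ${\rm GOI}(1/3)$ matrix. Using (11) in dimensions $N$ and $N-1$, we obtain

$$m-1=\frac{b^{-N}}{\sqrt3\,\Gamma(N/2)}\int_b^\infty(x-b)\,e^{-x^2/3}\ \mathbb E\prod_{i<N}\Big(b-\frac x3-\tilde\lambda_i\Big)\Big(\frac{2x}3-\tilde\lambda_i\Big)_+dx.$$

Substitute $x=b+y/b$. By dominated convergence, the integral is asymptotic to

$$b^{-2}e^{-b^2/3}(2b/3)^{2N-2}\int_0^\infty ye^{-2y/3}\,dy=(2/3)^{2N-4}\,b^{2N-4}e^{-b^2/3}.$$

This gives the second equivalence.

By (16), the supremum lies between $1-1/(m\gamma(D))$ and $1-1/m$. Moreover,

$$1-\gamma(D)\le\mathbb P\big[\chi_N^2\ge a^2r_0^2/(-2\rho')\big].$$

Since $b^2/3=a^2/(24\rho'')$, the condition on $r_0$ makes this $o(m-1)$. The first equivalence follows. ∎

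## 4 General unimodal mean function

Theorem 1 allows any unimodal mean, whereas Theorem 2 uses the shape (10). Some restriction on the shape is necessary. Small ripples in the mean can create very many high peaks on a rare event, and these then determine $\mathbb E[M_u]_{\rm adj}$.

Let $q(s)=-\|s\|^2/2$, and let $U$ be the unit ball centered at $s_*=(2,0,\dots,0)$.

**Theorem 3.** *Let $N\ge2$, and let $Z$ be isotropic and satisfy Assumptions 1 and 2. For every $\delta\in(0,1)$ there are a threshold $u$ and a $C^\infty$ mean $\theta$ with the following properties. The function $\theta-q$ is supported in $U$ and has $C^1$ norm less than $\delta$. The only critical point of $\theta$ is its maximum at $0$. For every domain $D\supset U$,*

$$\mathbb P[M_u\ge1]<\delta\qquad\text{and}\qquad\mathbb E[M_u]_{\rm adj}>1-\delta.$$

*Proof.* Choose $u$ with $\mathbb P[\sup(Z+q)>u-1]<\delta$. Any perturbation of the stated size then satisfies the first inequality. It creates no critical point, because $\|\nabla q\|\ge1$ on $U$. It also has $\theta\ge-6$ on $U$, so a peak $s\in U$ of height at most $u$ has $Z(s)\le u+6$.

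Let $H'$ be $\nabla^2Z(s)$ with its first row and column removed. Regression gives

$$Z(s)=\frac{\rho'}{2(N+1)\rho''}\operatorname{tr}H'+\xi,$$

with $\xi$ Gaussian and independent of $H'$. For $\tau>0$, put $Y'=-\tau I-H'$. On $\{Y'\succ0\}$ we have $\operatorname{tr}H'<-(N-1)\tau$, so $Z(s)-\xi$ exceeds a fixed positive multiple of $\tau$. We can thus fix $\tau$ so large that

$$\mathbb E[\Delta(Y')\mathbf 1\{Z(s)\le u+6\}]\le\frac\delta2\,\mathbb E[\Delta(Y')].\tag{21}$$

Neither side depends on $s$, and $\mathbb E[\Delta(Y')]>0$ by non-degeneracy.

Let $f$ be smooth, supported in the open unit ball, and equal to $\|y\|^2/2$ near $0$. Set

$$\theta_*(s)=q(s)+(\tau+1)\,\epsilon^2f\big((s-s_*)/\epsilon\big).$$

For small $\epsilon$ we have $\|\theta_*-q\|_{C^1}<\delta/2$, and $\nabla^2\theta_*=\tau I$ on a ball $U'\subset U$. Choose a smooth nonzero $\chi$, supported in $U'$, with $0\le\chi\le\delta/4$. Writing $s_1$ for the first coordinate of $s$, put

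$$\theta_n(s)=\theta_*(s)+n^{-1}\chi(s)\sin(ns_1).$$

For large $n$, $\|\theta_n-q\|_{C^1}<\delta$.

Let $X=Z+\theta_n$ and $s\in U'$. Divide the first row and the first column of $-\nabla^2X(s)$ by $\sqrt n$. This divides $\Delta$ by $n$. The resulting matrix is within $Cn^{-1/2}(1+\|\nabla^2Z(s)\|)$ of the block diagonal matrix $\operatorname{diag}(\chi(s)\sin(ns_1),Y')$. By Weyl's inequality, $|\Delta(A)-\Delta(A')|\le N\|A-A'\|(\|A\|+\|A'\|)^{N-1}$. Hence, uniformly on $U'$,

$$\mathbb E\big|\Delta(-\nabla^2X(s))-n\chi(s)(\sin ns_1)_+\,\Delta(Y')\big|=O(\sqrt n).$$

Put $I_n=\int_{U'}p_{\nabla X(s)}(0)\,\chi(s)(\sin ns_1)_+\,ds$. The gradients $\nabla\theta_n$ are uniformly bounded on $U'$, so $\liminf I_n>0$. The expected number of peaks outside $U'$ is finite and does not depend on $n$. Since $\nabla Z(s)$ is independent of $(Z(s),\nabla^2Z(s))$, (1) and (21) give, uniformly over $D\supset U$,

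$$\mathbb E[M_{-\infty}]=nI_n\,\mathbb E[\Delta(Y')]+O(\sqrt n),\qquad\mathbb E[M_{-\infty}-M_u]\le\frac\delta2\,nI_n\,\mathbb E[\Delta(Y')]+O(\sqrt n).$$

For large $n$, therefore, $\mathbb E[M_{-\infty}]>1$ and $\mathbb E[M_u]/\mathbb E[M_{-\infty}]>1-\delta$. Take $\theta=\theta_n$. ∎

For $D=\mathbb R^N$ a peak exists almost surely, so Theorem 3 with $\delta<1/2$ disproves the conjecture for general unimodal means.

Reading the conjecture conditionally on a bounded domain does not rescue it. Since $\theta=q$ at $0$ and outside $U$, a sufficiently large ball $D$ centered at $0$ has $\mathbb P[\mathcal A_D]\ge1/2$ for every $\delta$. The power conditional on $\mathcal A_D$, or on $\{M_{-\infty}\ge1\}$, is then less than $2\delta$.

## 5 Discussion

### 5.1 Sample size

With $n$ subjects the standardized mean, and hence $b$, is proportional to $\sqrt n$. In the model of Theorem 2(ii), any $n$ for which $\mathbb E[M_u]/m$ reaches the target power is guaranteed to be sufficient. Only first-moment Kac–Rice integrals are needed.

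The interval in (16) narrows quickly. For $N=2$, formula (20) gives $m\approx1.038$ at $b=2$ and $m\approx1.003$ at $b=3$. In the latter case $\mathbb E[M_u]$ is within $0.4\%$ of the power for every threshold, every signal height and every disc centered at the signal peak.

### 5.2 Scope of the bounds

We do not claim that the power of the diameter in Theorem 1 is optimal under extra smoothness. For smoother centered isotropic fields, the repulsion estimates of Azaïs and Delmas (2022) give a higher power.

On a bounded domain, Theorem 2(i) conditions on $D$ containing the highest peak. We have not proved it under the weaker condition that $D$ contains some peak, although the unconditional bound (16) needs neither. We also do not know whether Theorem 2(iii) extends to all stationary noise fields or to all concave means that tend to $-\infty$. The mean in Theorem 3 is not concave.
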